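\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gap}{\operatorname{gap}}

\title{A Short Convergence Proof for Mean-Propagating Monte Carlo Tree Search in Zero-Sum Simultaneous Move Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lis\'y, Kova\v{r}\'ik, Lanctot and Bo\v{s}ansk\'y on Monte Carlo tree search in finite two-player zero-sum games with perfect information and simultaneous moves. The search runs on the complete tree of depth $D$, propagates means, and selects actions by an $\epsilon$-Hannan consistent algorithm with guaranteed exploration, where $\epsilon>0$. The theorem states that, for every $\delta>0$, its empirical frequencies almost surely form a subgame perfect $(2D^2+\delta)\epsilon$-Nash equilibrium from some time on. Our proof compares best responses directly with the means stored by the search. It consists of one averaging inequality and one induction, and it uses neither the values of the subgames nor the minimax theorem.
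\end{abstract}

\section{Introduction}

Monte Carlo tree search (MCTS) places a learning algorithm in each node of a game tree and trains these algorithms on simulated plays. When the players move simultaneously, the choice of algorithm matters: the usual variant, UCT~\cite{uct}, can fail to approach a Nash equilibrium (NE) even in a one-stage game~\cite{shafiei}. Lis\'y et al.~\cite[Theorem~4.11]{lisy} proved that in zero-sum games, $\epsilon$-Hannan consistency and guaranteed exploration suffice for convergence to an approximate NE, provided that each node returns the mean of the payoffs it has received.

Their proof measures both payoffs and best responses against the minimax values of the subgames. It analyzes repeated matrix games, extends the analysis to games with bounded error, bounds the gain from a deviation in a single node by induction, and then sums these gains over the levels of the tree. Kova\v{r}\'ik and Lis\'y~\cite{kl15,kl18} later gave the bound $2D(D+1)\epsilon$ for a variant that averages differently, again by backward induction from lemmas on matrix games. Zhang et al.~\cite{zhang} obtained finite-time bounds for related algorithms with full-information feedback. Their analysis also estimates the distance to the minimax values.

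In this paper, we prove the theorem of~\cite{lisy}, with its stated constant, without these values. We show that in a subgame of depth $k$, the stored mean eventually oscillates by at most $2k\epsilon$, and a best response exceeds that mean by at most $k^2\epsilon$. The second bound already covers deviations in the whole subgame, and its induction step is the identity $k^2+2k+1=(k+1)^2$. Games with bounded error, equilibria of the individual stages and the summation over levels are no longer needed.

Several ingredients are known. The backward induction and the linear growth of the error in the means come from~\cite{lisy}, whose payoff bound implies our oscillation bound. Comparing both best responses with the learners' own average payoff is the classical argument for a fixed matrix game~\cite{fs}. A multi-stage form of it appears in the analysis of V-learning~\cite{bjy,jlwy}, which relies on optimistic bonuses and weighted regret. Our contribution is to show that a bound on the oscillation is all that this argument needs in MCTS, and that this bound follows by comparing the run with itself at two different times.

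\section{Definitions and background}

A game is a finite tree with root $h_0$, inner states $\cH$ and terminal states $\cZ$. In $h\in\cH$, player 1 chooses a row $i$ and player 2 simultaneously chooses a column $j$. Play then moves to the child $h_{ij}$. In $z\in\cZ$, player 1 receives $u(z)\in[0,1]$ and player 2 receives $1-u(z)$. The depth of the subgame rooted in a state is given by $d(z)=0$ and $d(h)=1+\max_{i,j}d(h_{ij})$, and we put $D=d(h_0)$.

A \emph{behavioral strategy} $\sigma_q$ gives a distribution $\sigma_q(h,\cdot)$ over the actions of player $q$ in every inner state. For a profile $\sigma=(\sigma_1,\sigma_2)$, let $u^h(\sigma)$ be the expected utility of player 1 in the subgame rooted in $h$. Let $u^h(br,\sigma_2)$ be its maximum over $\sigma_1$, and $u^h(\sigma_1,br)$ its minimum over $\sigma_2$. Player 1 can optimize separately below each child, so
\begin{equation}\label{eq:br}
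u^h(br,\sigma_2)=\max_i\sum_j\sigma_2(h,j)\,u^{h_{ij}}(br,\sigma_2).
\end{equation}
A profile is a \emph{subgame perfect $\eta$-NE} if in no subgame can a player gain more than $\eta$ by a unilateral deviation. The maximal gains of the two players are nonnegative and add up to
\[
\gap^h(\sigma)=u^h(br,\sigma_2)-u^h(\sigma_1,br).
\]
It therefore suffices to show that $\gap^h(\sigma)\le\eta$ for all $h$.

\section{Simultaneous move Monte-Carlo Tree Search}\label{sec:alg}

Every inner node $h$ stores a sum $X_h$ and a count $n_h$, both initially $0$. It also holds one copy of a selection algorithm $A$ for each player, and all copies randomize independently. A simulation is one call of the following procedure on $h_0$.

\begin{quote}
SM-MCTS$(h)$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $h\in\cZ$, return $u(h)$.
\item Let the two copies of $A$ in $h$ select $i$ and $j$.
\item Set $a\gets\text{SM-MCTS}(h_{ij})$.
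\item Update the two copies with the payoffs $a$ and $1-a$, respectively.
\item Set $X_h\gets X_h+a$ and $n_h\gets n_h+1$, and return $X_h/n_h$.
\end{enumerate}
\end{quote}

This is the mean-propagating variant analyzed in~\cite[Section~4]{lisy}. As in that analysis, the tree is taken to be completely built. Remark~\ref{rem:build} discusses incremental building.

\section{Formal analysis}

We first state the assumptions on $A$, then an inequality for a single repeated game, and finally the main theorem. The complete proofs are in the appendix.

\subsection{Notation and definitions}

In round $s$ of a \emph{repeated game}, a matrix $(a_{ij}(s))$ with entries in $[0,1]$ is fixed, possibly depending on the earlier rounds. The players then choose $i_s$ and $j_s$, and receive $a_{i_sj_s}(s)$ and $1-a_{i_sj_s}(s)$. After $n$ rounds, the \emph{average payoff} is
\[
g(n)=\frac1n\sum_{s=1}^n a_{i_sj_s}(s).
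\]
The \emph{empirical frequencies} of $i_1,\dots,i_n$ form a row vector $x(n)$, and those of $j_1,\dots,j_n$ form a column vector $y(n)$. The \emph{average strategies} are the averages of the distributions from which these actions were drawn.

The following two assumptions are those of~\cite{lisy}.

\begin{defn}
An algorithm is \emph{$\epsilon$-Hannan consistent} if, in every repeated game and against every opponent, the average regret of a player using it almost surely has upper limit at most $\epsilon$. For players 1 and 2 respectively, this means that as $n\to\infty$,
\begin{equation}\label{eq:hc}
\begin{aligned}
\max_i\frac1n\sum_{s=1}^n a_{ij_s}(s)&\le g(n)+\epsilon+o(1),\\
\min_j\frac1n\sum_{s=1}^n a_{i_sj}(s)&\ge g(n)-\epsilon-o(1).
\end{aligned}
\end{equation}
\end{defn}

\begin{defn}
An algorithm has \emph{guaranteed exploration} if, whenever both players use it in a repeated game, every joint action $(i,j)$ is almost surely played infinitely often.
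\end{defn}

The terms $o(1)$ may depend on the run. There are finitely many nodes and actions, so these terms can be taken uniform over both.

\subsection{Repeated matrix games}

The payoffs observed in a node need not converge. We replace them by their lower limits for one player and by their upper limits for the other.

\begin{lem}\label{lem}
Consider a run of a repeated game that satisfies \eqref{eq:hc}. Define matrices $L$ and $U$ by $L_{ij}=\liminf_s a_{ij}(s)$ and $U_{ij}=\limsup_s a_{ij}(s)$. Then
\begin{equation}\label{eq:key}
\max_i\,(Ly(n))_i-\epsilon-o(1)\;\le\; g(n)\;\le\;\min_j\,(x(n)U)_j+\epsilon+o(1).
\end{equation}
\end{lem}

The only fact needed is that the averages of a sequence tending to zero also tend to zero.

\subsection{Perfect-information extensive-form games with simultaneous moves}

Let $\hat\sigma(t)$ be the profile that plays, in each node, the empirical frequencies of that node after $t$ simulations. Let $\bar\sigma(t)$ be the corresponding profile of average strategies. Both are arbitrary in nodes that have not yet been visited.

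\begin{thm}\label{thm}
Let $\epsilon\ge0$, and let $A$ be an $\epsilon$-Hannan consistent algorithm with guaranteed exploration. Run the procedure of Section~\ref{sec:alg} on a finite zero-sum game with perfect information and simultaneous moves, of depth $D$. Then almost surely
\[
\limsup_{t\to\infty}\,\gap^h(\hat\sigma(t))\le 2\,d(h)^2\epsilon\qquad\text{for all }h\in\cH,
\]
and the same holds for $\bar\sigma(t)$. In particular, if $\epsilon>0$ and $\delta>0$, there almost surely exists $t_0$ such that $\hat\sigma(t)$ and $\bar\sigma(t)$ are subgame perfect $(2D^2+\delta)\epsilon$-Nash equilibria for all $t\ge t_0$.
\end{thm}

To see where the square comes from, take a node whose children have depth $k$. A best response can exceed the mean of this node for three reasons. It gains up to $k^2\epsilon$ over the current mean of the child it enters. That mean may be up to $2k\epsilon$ higher than the earlier means from which the node has learned. Finally, the node has regret up to $\epsilon$. The total is $(k+1)^2\epsilon$, and adding the bounds for the two players cancels the mean.

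\begin{rem}
The induction in the appendix of~\cite{lisy} allows a gain of $2D\epsilon$ in the root, whereas the concluding sum there stops at $2(D-1)\epsilon$. With the terms $2\epsilon,4\epsilon,\dots,2D\epsilon$, that calculation gives $2D(D+1)\epsilon$. The present proof gives the stated constant $2D^2$.
\end{rem}

\begin{rem}\label{rem:build}
If the tree is built incrementally, each node spends finitely many visits on being added and expanded. These visits change its mean and its frequencies by $o(1)$. The proof therefore still applies, provided that the copies of $A$ keep their two properties after the expansion. This is the case, for example, if they are started when the expansion ends.
\end{rem}

\section{Conclusion}

For mean-propagating MCTS with $\epsilon$-Hannan consistent selection and guaranteed exploration, the asymptotic bound $2D^2\epsilon$ follows from two uses of inequality~\eqref{eq:key}. One bounds the oscillation of the means, and the other bounds the best responses. Like the original theorem, the result gives no rate of convergence and does not cover the propagation of individual samples, for which Hannan consistency alone is known to be insufficient~\cite{kl18}.

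\subsection*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem}]
We have $a_{ij}(s)\ge L_{ij}-o(1)$ as $s\to\infty$. Taking $j=j_s$ and averaging gives $\frac1n\sum_{s\le n}a_{ij_s}(s)\ge(Ly(n))_i-o(1)$ for every $i$. Likewise, $\frac1n\sum_{s\le n}a_{i_sj}(s)\le(x(n)U)_j+o(1)$ for every $j$. Now apply \eqref{eq:hc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{The game in a node.}
The numbers that a node returns on its successive calls depend only on the randomness in its own subtree. We may thus regard them as drawn in advance, as in~\cite[Section~2.3.1]{kl15}. At the $s$-th visit of $h$, let $a_{ij}(s)$ be the next unused number of $h_{ij}$. This defines a repeated game played by the two copies of $A$ in $h$, and its average payoff is $X_h/n_h$. By guaranteed exploration, applied from the root downwards, almost surely every node is visited infinitely often. By Hannan consistency, almost surely \eqref{eq:hc} holds in every inner node. Fix a run with both properties.

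From now on, we index all quantities by the number $t$ of simulations. Let $g^h(t)$ be the mean $X_h/n_h$, with $g^z(t)=u(z)$ for $z\in\cZ$, and put
\[
L^h=\liminf_{t\to\infty}g^h(t),\qquad U^h=\limsup_{t\to\infty}g^h(t).
\]
The sequence $a_{ij}(s)$ lists the successive means of $h_{ij}$, each finitely many times. Hence \eqref{eq:key} holds in $h$ with $L=(L^{h_{ij}})$ and $U=(U^{h_{ij}})$.

\medskip\noindent\emph{Induction.}
We claim that whenever $d(h)\le k$,
\begin{align}
U^h-L^h&\le 2k\epsilon,\label{eq:osc}\\
u^h(br,\hat\sigma_2(t))&\le g^h(t)+k^2\epsilon+o(1).\label{eq:gain}
\end{align}
Both bounds are trivial in terminal states, which covers $k=0$. Assume them for $k$. Let $h$ be an inner node with $d(h)\le k+1$, and let $x(t),y(t)$ be its empirical frequencies.

Use the upper bound of \eqref{eq:key} at a time $t'$ and the lower bound at a time $t$. Any probability vectors $x,y$ satisfy $\min_j(xU)_j\le xUy$ and $\max_i(Ly)_i\ge xLy$. Hence, as $t,t'\to\infty$ independently,
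\[
g^h(t')-g^h(t)\le x(t')\,(U-L)\,y(t)+2\epsilon+o(1)\le 2(k+1)\epsilon+o(1),
\]
because all entries of $U-L$ are at most $2k\epsilon$. This is \eqref{eq:osc} for $k+1$.

In each child, \eqref{eq:gain} and \eqref{eq:osc} give
\[
u^{h_{ij}}(br,\hat\sigma_2(t))\le U_{ij}+k^2\epsilon+o(1)\le L_{ij}+(k^2+2k)\epsilon+o(1).
\]
Substituting this into \eqref{eq:br} and using the lower bound of \eqref{eq:key}, we get
\[
u^h(br,\hat\sigma_2(t))\le\max_i\,(Ly(t))_i+(k^2+2k)\epsilon+o(1)\le g^h(t)+(k+1)^2\epsilon+o(1).
\]
This is \eqref{eq:gain} for $k+1$, and the claim is proved.

\medskip\noindent\emph{Equilibrium.}
Exchanging the players replaces $u$ by $1-u$ and $g$ by $1-g$, and turns \eqref{eq:gain} into
\[
u^h(\hat\sigma_1(t),br)\ge g^h(t)-k^2\epsilon-o(1).
\]
Subtracting this from \eqref{eq:gain}, with $k=d(h)$, yields $\gap^h(\hat\sigma(t))\le2d(h)^2\epsilon+o(1)$. If $\delta\epsilon>0$, then from some time on the last term is below $\delta\epsilon$ in all nodes.

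\medskip\noindent\emph{Average strategies.}
Fix a node and an action. Let $M_n$ be the number of times the action is chosen in the first $n$ visits, minus the sum of its probabilities in these visits. This is a martingale with increments in $[-1,1]$, and every such martingale satisfies $M_n/n\to0$ almost surely~\cite{azuma}. Thus $\hat\sigma(t)-\bar\sigma(t)\to0$ almost surely. The function $\gap^h$ is continuous on the compact set of profiles, hence uniformly continuous, so the same conclusions hold for $\bar\sigma(t)$.
\end{proof}

\end{document}
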